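# Asymptotically Efficient Pairwise Estimation for Confirmatory Factor Analysis of Many Varied Categorical Items

Claude

*Autonomous unpublished manuscript*

## Abstract

Limited information estimators of factor models for categorical data use only two-way tables, and are generally less efficient than maximum likelihood. We determine how large this loss has to be. The setting is the confirmatory ordinal probit model with a bounded number of normal factors, bounded parameters and pure indicators for every factor. The items are assumed to be varied, in the sense that their parameters progressively fill an open set for each loading pattern in use. Pairing each of the $p$ items with $D$ anchor items, and weighting the tables optimally, gives asymptotic variances within a factor $1+\exp(-c\sqrt{\log D})$ of the full information bound once $D$ is large. This holds for the parameters of every item and for the factor correlations, uniformly in $p$. Hence $O(p)$ pairs achieve any prescribed efficiency below one. The rate is sharp up to the constant in the exponent, and tables of any fixed higher order with the same number of partners per item cannot improve it. In contrast, when each factor has a fixed share of pure indicators, the usual pairwise likelihood estimator loses a non-vanishing fraction of efficiency on every loading, although it uses all the pairs. A one-step estimator attains the full information bound when $D$ diverges slowly with the sample size.

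**Keywords:** Item factor analysis, limited information, composite likelihood, Fisher information, asymptotic efficiency

## 1 Introduction

Confirmatory factor analysis (CFA) relates the answers to a questionnaire to a few latent constructs. When the answers are binary or ordinal, there are two established ways of fitting the model. Full information methods maximise the likelihood of the whole response pattern (Bock and Aitkin, 1981). Limited information methods retain only the univariate and bivariate margins. They include generalised least squares (Christoffersson, 1975), three-stage estimation (Muthén, 1984) and pairwise maximum likelihood (PML; Katsikatsou, Moustaki, Yang-Wallentin, and Jöreskog, 2012). They avoid high-dimensional integrals, and the accepted price is a loss of statistical efficiency (Chen, Li, Liu, and Ying, 2021).

With $p$ items there are $p(p-1)/2$ bivariate tables, so even limited information estimation becomes costly in long tests. Papageorgiou and Moustaki (2018) therefore select a subset of pairs before estimation. Alfonzetti, Bellio, Chen, and Moustaki (2025) draw new pairs at each step of a stochastic gradient algorithm, with the aim of matching PML asymptotically. For general composite likelihoods, Huang and Ferrari (2021) select a few components whose variance is close to that of the best combination of all the components. The guarantees in this line of work are relative to other limited information estimators. This leaves a prior question open. How many pairs are needed to match the *full* likelihood, if it can be matched at all?

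The evidence on this question is mostly numerical, and suggests that the loss is often small (Maydeu-Olivares and Joe, 2005; Forero and Maydeu-Olivares, 2009). On the other hand, pairwise likelihood can deteriorate as the dimension grows (Cox and Reid, 2004), and the bivariate margins are a vanishing part of the full table. General theory says that optimally weighted moments are efficient when their closed span contains the score (Carrasco and Florens, 2014; see Lindsay, Yi, and Sun, 2011, for composite likelihoods). That criterion does not settle the present problem, because each new item brings new nuisance parameters along with its moments. Efficiency in long tests has recently been established by Cui and Xu (2026a) for marginal maximum likelihood, with $p$ polynomially related to the sample size $n$, and by Cui and Xu (2026b) for joint maximum likelihood, with $n=o(p^2)$. Both estimators use complete response patterns.

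This paper answers the question for the ordinal probit CFA model. We assume a bounded number of normal factors, bounded parameters, pure indicators for each factor, and varied items (Section 2.4). The results concern the factor correlations and the parameters of any bounded number of items at a time.

1. The tables pairing each item with $D$ anchor items lose at most a fraction $\exp(-c\sqrt{\log D})$ of the full information, for large $D$ and whatever the value of $p$. A one-step estimator attains this accuracy at a cost that, for given $D$, is linear in $p$.
2. No choice of $pD$ pairs loses less than $\exp(-C\sqrt{\log D})$ on every item. In a sufficiently long test, the number of pairs needed for a loss of $\varepsilon$ is thus $p\exp\{\Theta(\log^2(1/\varepsilon))\}$.
3. If each factor has a fixed share of pure indicators, the loss of PML on every loading stays bounded away from zero. A bounded number of well-weighted pairs per item is then more accurate than all the pairs with equal weights.

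To our knowledge, it was not previously known that the loss can vanish, even when all the pairs are used.

Section 2 introduces the model and the variance bounds to be compared. Section 3 gives the efficiency result and the estimator. Section 4 gives the lower bounds, and Section 5 discusses their scope. The proofs are in the appendices.

## 2 Problem Setting

### 2.1 The Factor Model

Let $Y=(Y_1,\dots,Y_p)$ be the answers of one respondent, with $Y_i\in\{1,\dots,m_i\}$ and $m_i\ge2$. The factors are $\xi\sim N_q(0,\Sigma)$, where $\Sigma$ is an unknown correlation matrix. Item $i$ is obtained by cutting a standard normal variable $\lambda_i^\top\xi+\delta_i$ at thresholds $\tau_{iy}$, the errors $\delta_i$ being normal and independent of each other and of $\xi$. The loadings $\lambda_{ik}$ are free for $k$ in a known *pattern* $S_i\subseteq\{1,\dots,q\}$, and are zero otherwise. An item is *pure* if its pattern is a singleton.

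Dividing $\lambda_i$ and $\tau_{iy}$ by $(1-\lambda_i^\top\Sigma\lambda_i)^{1/2}$ gives slopes $a_i$ and intercepts $d_{iy}$. Conditionally on $\xi$, the items are then independent, with

$$
P(Y_i\le y\mid\xi)=\Phi(d_{iy}-a_i^\top\xi),\qquad y=1,\dots,m_i-1. \tag{1}
$$

The vector $\theta_i$ collects the intercepts and free slopes of item $i$, and $\theta=(\theta_1,\dots,\theta_p,\Sigma)$. We observe $n$ independent copies of $Y$. The sign of each factor is fixed by the sign of one pure item.

Throughout, $K$ is a fixed constant, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the $L^2$ norm under the true parameter. Positive constants $c$ and $C$ may change from line to line. Unless otherwise stated they depend only on $K$, and they never depend on $p$.

An *item-level parameter* is a smooth scalar function $\psi$, with nonzero gradient, of $\Sigma$ and $(\theta_i)_{i\in I}$, where $|I|\le K$. Loadings, thresholds, factor correlations and contrasts between a few items are examples.

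### 2.2 Inference Based on Marginal Tables

A *design* $\mathcal E$ is a family of sets of items whose joint tables are retained. Let $\mathcal H_{\mathcal E}$ be the linear span of all functions of $(Y_j)_{j\in e}$, for $e\in\mathcal E$, and let $\Pi_{\mathcal E}$ be the orthogonal projection onto it. Write $\dot\ell_v$ for the score of the full likelihood in a direction $v=(v_1,\dots,v_p,v_\Sigma)$.

An *influence function* for $\psi$ is a centred function $T$ of $Y$ such that $E(T\dot\ell_v)=\nabla\psi^\top v$ for all $v$. Define

$$
\begin{aligned}
V_{\mathcal E}(\psi)&=\min\{\|T\|^2: T\in\mathcal H_{\mathcal E}\text{ is an influence function for }\psi\}\\
&=\sup\{(\nabla\psi^\top v)^2:\|\Pi_{\mathcal E}\dot\ell_v\|\le1\}.
\end{aligned}\tag{2}
$$

The two expressions agree by the Riesz representation theorem, and both are infinite if no such $T$ exists.

By the delta method, a consistent estimator that is a differentiable function of the retained relative frequencies has asymptotic variance at least $V_{\mathcal E}(\psi)/n$. This class includes weighted pairwise likelihood and least squares estimators. Optimal weighting attains the bound in identified models (Ferguson, 1958; Hansen, 1982). When the full table is retained, (2) is the inverse Fisher information bound, which we denote by $V_F(\psi)$.

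### 2.3 An Oracle Benchmark

Consider an oracle that observes the factors, but does not know their origin and unit of measurement. We formalise this by parameter expansion, as in Liu, Rubin, and Wu (1998).

Let $s_i=s_i(Y_i,\xi)$ be the score of (1) for $\theta_i$, and let $\mathcal I_i=E(s_is_i^\top)$. The normal score for changing the mean of $\xi$ in a direction $\mu$, and its covariance in a symmetric direction $\Gamma$, is

$$
s_0(\mu,\Gamma)=\mu^\top\Sigma^{-1}\xi+\tfrac12\{\xi^\top\Sigma^{-1}\Gamma\Sigma^{-1}\xi-\operatorname{tr}(\Sigma^{-1}\Gamma)\}.
$$

A direction $w=(\mu,\Gamma,u_1,\dots,u_p)$ of the expanded model has complete-data score

$$
U_w=s_0(\mu,\Gamma)+\sum_i u_i^\top s_i ,
$$

whose summands are orthogonal. Restandardising the factors turns $w$ into the observationally equivalent direction $v(w)$ given by

$$
\sigma_k=\Gamma_{kk}/2,\qquad v_\Sigma=\Gamma-\operatorname{diag}(\sigma)\Sigma-\Sigma\operatorname{diag}(\sigma),\qquad v_i=u_i+b_i(\mu,\sigma). \tag{3}
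$$

Here $b_i(\mu,\sigma)$ has entry $-a_i^\top\mu$ for each intercept, and entry $\sigma_ka_{ik}$ for slope $k$. Thus $\dot\ell_{v(w)}=E(U_w\mid Y)$. Given any $v$, $\mu$ and $\sigma$, the equations (3) can be solved for $w$.

Let $U^\psi$ be the complete-data score satisfying $E(U^\psi U_w)=\nabla\psi^\top v(w)$ for all $w$, and put $V_*(\psi)=\|U^\psi\|^2$. The function $U^\psi$ involves only $s_0$ and $(s_i)_{i\in I}$, so $V_*(\psi)$ does not depend on the other items. For instance, $V_*(a_{ik})$ is the corresponding diagonal entry of $\mathcal I_i^{-1}$ plus $a_{ik}^2/2$, and $V_*(\Sigma_{kk'})=(1-\Sigma_{kk'}^2)^2$.

For any influence function $T$, the difference $T-U^\psi$ is orthogonal to every $U_w$. Hence

$$
\|T\|^2=V_*(\psi)+\|T-U^\psi\|^2,\qquad V_*(\psi)\le V_F(\psi)\le V_{\mathcal E}(\psi). \tag{4}
$$

### 2.4 Regular and Varied Tests

The following condition is in force throughout.

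**Assumption 1.** We have $q\le K$, and the smallest eigenvalue of $\Sigma$ is at least $1/K$. Every item satisfies $m_i\le K$, $1/K\le|a_i|\le K$, $|d_{iy}|\le K$ and $d_{i,y+1}-d_{iy}\ge1/K$.

Fix a family $\mathcal S$ of nonempty patterns that contains all singletons, and such that every $S_i$ is contained in a member of $\mathcal S$. For each $S\in\mathcal S$, fix a cube $B_S\subseteq[-K,K]^{1+|S|}$ of side at least $1/K$. Let $t_j=(d_{j1},a_j)$ list the first intercept and the free slopes of item $j$.

**Definition.** A set $A$ of items has *resolution* $N$ if, for every $S\in\mathcal S$, when $B_S$ is cut into $N^{1+|S|}$ equal subcubes, the interior of each contains $t_j$ for some $j\in A$ with $S_j=S$. A test is *varied* if its items are ordered so that, for every $D$ with $K\le D\le p$, the first $D$ items have some resolution $N\ge D^{1/K}$.

The cubes may be small, and the items of interest need not lie in them.

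For example, suppose that items are drawn independently from a pool obeying Assumption 1, in which each $S\in\mathcal S$ has positive probability and $t_j$ has a conditional density bounded below on $B_S$. The first $D$ items fail to have resolution $N=\lfloor D^{1/(q+2)}\rfloor$ with probability at most $|\mathcal S|N^{q+1}\exp(-c'D/N^{q+1})$, where $c'$ depends on the pool. This bound is summable in $D$, so almost surely the tests are varied for some finite $K$. In this case, anchors can be chosen without knowing their parameters.

## 3 Inference Based on Anchored Pairs

For a set $A$ of anchor items and a set $I$ of items of interest, let $\mathcal E(A,I)$ consist of the pairs $\{j,l\}$ with $j\in A$ and $l\in A\cup I$. If $|A|=D$, these designs together contain at most $pD$ pairs as $I$ varies.

**Theorem 1.** *Under Assumption 1, there is $N_0=N_0(K)$ with the following property. If $A$ has resolution $N\ge N_0$, then every item-level parameter $\psi$ satisfies*

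$$
V_*(\psi)\le V_F(\psi)\le V_{\mathcal E(A,I)}(\psi)\le\{1+Ce^{-c\sqrt{\log N}}\}\,V_*(\psi). \tag{5}
$$

*Moreover,*

$$
V_F(\psi)\le(1+CN^{-c})\,V_*(\psi). \tag{6}
$$

The proof, in Appendix B, has two parts. First, the response curves of varied items approximately span the functions of the factors they measure. A weighted sum of anchor responses can therefore stand in for a nonlinear function of $\xi$. Multiplying this sum by an indicator of $Y_i$ gives a statistic based on pairs, and such statistics approximate the oracle scores.

Second, the weights depend on the anchor parameters, which are unknown. Their estimation errors are of the same order as the quantity of interest, and there is no evident reason for them to average out. The main step (Lemma 5) shows that the bivariate margins pin down every collective movement of the anchors, except a change of origin and unit of the factors. This is exactly the uncertainty that the oracle also faces. The step rests on two differential identities satisfied by probit curves.

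The variance in (5) is attained by a one-step version of generalised least squares (Christoffersson, 1975), restricted to the anchored pairs. Let $\vartheta$ collect $\Sigma$ and the parameters of the items in $A\cup I$. Let $Z$ list the indicators $1\{Y_j=y\}$ for $j\in A\cup I$, and $1\{Y_j=y,Y_l=y'\}$ for $\{j,l\}\in\mathcal E(A,I)$, with $y,y'\ge2$. Denote its mean by $\pi(\vartheta)$, the Jacobian of the mean by $\dot\pi(\vartheta)$, and its covariance matrix by $\Omega(\vartheta)$.

1. *Tabulation step:* Compute the sample mean $\bar Z$.
2. *Initial step:* Compute $\tilde\vartheta$ from the univariate margins and tetrachoric correlations, using three pure anchors per factor as in Lemma 1.
3. *Update step:* With $G=(\dot\pi^\top\Omega^{-1}\dot\pi)^{-1}\dot\pi^\top\Omega^{-1}$, set $\hat\vartheta=\tilde\vartheta+G(\tilde\vartheta)\{\bar Z-\pi(\tilde\vartheta)\}$.

The estimator may be defined arbitrarily on samples for which these steps are undefined.

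**Theorem 2.** *There is $c_0=c_0(K)>0$ with the following property. Let $n\to\infty$ along any sequence of models obeying Assumption 1, with anchor sets of resolution $N\ge N_0$ and size $D\le n^{c_0}$. Let $\psi$ be a factor correlation, or a threshold or free loading of an item in $I$, where $|I|\le K$. Then*

$$
\sqrt n\,\{\psi(\hat\vartheta)-\psi(\vartheta)\}\big/V_{\mathcal E(A,I)}(\psi)^{1/2}\xrightarrow{d}N(0,1),
$$

*and $\nabla\psi^\top(\dot\pi^\top\Omega^{-1}\dot\pi)^{-1}\nabla\psi$, evaluated at $\tilde\vartheta$, estimates the variance consistently. If $N\to\infty$, the variance may be replaced by $V_F(\psi)$. The same conclusions hold if $\Omega(\tilde\vartheta)$ is replaced by the sample covariance matrix of $Z$.*

Apart from $p\ge D$, the theorem requires no relation between $n$ and $p$. To estimate all the items, one runs the procedure with $I=\{i\}$ for each $i$. This takes $O(npD)$ operations for tabulation, followed by $p$ separate problems whose size depends only on $D$. The matrix $\Omega$ involves normal probabilities of dimension at most four. With the sample covariance matrix, only univariate and bivariate ones are needed.

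## 4 Limits of Limited Information

### 4.1 The Number of Pairs

The rate in (5) is slower than every power of $N$, unlike the rate in (6). The next result shows that this is unavoidable. It requires no variety among the items.

**Theorem 3.** *Under Assumption 1, let every set in $\mathcal E$ contain at most $r$ items, and let item $i$ share a table with at most $D$ other items. Then every free loading $\lambda_{ik}$ satisfies*

$$
V_{\mathcal E}(\lambda_{ik})\ge\big\{1+e^{-C\sqrt{\log(D+2)}}\big\}\,V_*(\lambda_{ik}),
$$

*where $C$ depends only on $K$ and $r$.*

The reason is that the conditional mean of a statistic in $\mathcal H_{\mathcal E}$ is an entire function of $\xi$, whose size is controlled by $D$. The oracle score instead has poles at the complex zeros of $\Phi$.

For a design $\mathcal E$, let $\operatorname{loss}(\mathcal E)$ be the supremum of $V_{\mathcal E}(\psi)/V_F(\psi)-1$ over all item-level parameters.

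**Corollary.** *Under Assumption 1, there is $D_0=D_0(K)$ such that, for every varied test and every $D_0\le D\le p$,*

$$
e^{-C\sqrt{\log D}}\le\min\{\operatorname{loss}(\mathcal E):\mathcal E\text{ consists of at most }pD\text{ pairs}\}\le e^{-c\sqrt{\log D}}.
$$

*Proof.* For the upper bound, pair every item with the first $D$ items and apply (5). For the lower bound, some item has at most $2D$ partners, and Theorem 3 applies to it. Applying (6) to the whole test gives $V_F/V_*-1\le CD^{-c}$. For large $D$, this is less than half the excess in Theorem 3. $\square$

Taking $D=p$ shows that the loss from using all the bivariate margins is $\exp\{-\Theta(\sqrt{\log p})\}$. By the same argument, this order is unchanged if all three-way tables, or all tables of any fixed order, are added.

Some variety is needed for pairs to reach the oracle bound. If the parameters of the partners of item $i$ belong to a fixed finite set, then $V_{\mathcal E}(\lambda_{ik})/V_*(\lambda_{ik})$ stays bounded away from one over all pairwise designs, however many partners are used. See Appendix C.2.

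### 4.2 Pairwise Maximum Likelihood

Let $V_{\mathrm{PML}}(\psi)=\nabla\psi^\top H^{-1}JH^{-1}\nabla\psi$ be the asymptotic variance of unweighted PML based on all the pairs. Here $H$ and $J$ are its sensitivity and variability matrices for one respondent.

**Theorem 4.** *Under Assumption 1, suppose that each factor has at least $\max(3,p/K)$ pure items. Then every free loading satisfies $V_{\mathrm{PML}}(\lambda_{ik})\ge(1+c)V_*(\lambda_{ik})$.*

Suppose that the test is also varied. By (6), PML remains inefficient relative to maximum likelihood as $p\to\infty$. By (5), there is a fixed $D$ such that, for all $p\ge D$, the anchored estimator has a smaller asymptotic variance than PML for every loading. The comparison extends to the covariance matrix given by Alfonzetti et al. (2025) for their stochastic estimator, which adds a positive semidefinite term to that of PML.

## 5 Conclusions

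In a long and varied probit test, the two-way tables contain asymptotically all the information on any given item and on the factor correlations. Nearly all of it is already present in a number of tables proportional to the number of items. The persistent inefficiency of pairwise likelihood therefore comes from how it combines the tables. The information that does require higher-order margins vanishes, but more slowly than any power of the test length.

The results assume a correctly specified model. The constants have not been optimised or evaluated, so the theorems do not say how many anchors a particular questionnaire needs. They do not cover a growing number of factors, or contrasts involving a growing number of items. Theorem 1 also does not cover an isolated cross-loading item whose pattern is contained in no well-populated pattern. Finally, the proofs use the probit link, and other links may have different rates.

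## References

Alfonzetti, G., R. Bellio, Y. Chen, and I. Moustaki (2025). Pairwise stochastic approximation for confirmatory factor analysis of categorical data. *British Journal of Mathematical and Statistical Psychology 78*.

Bock, R. D. and M. Aitkin (1981). Marginal maximum likelihood estimation of item parameters: Application of an EM algorithm. *Psychometrika 46*, 443–459.

Brascamp, H. J. and E. H. Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis 22*, 366–389.

Carrasco, M. and J.-P. Florens (2014). On the asymptotic efficiency of GMM. *Econometric Theory 30*, 372–406.

Chen, Y., X. Li, J. Liu, and Z. Ying (2021). Item response theory – a statistical framework for educational and psychological measurement. *arXiv:2108.08604*.

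Christoffersson, A. (1975). Factor analysis of dichotomized variables. *Psychometrika 40*, 5–32.

Cox, D. R. and N. Reid (2004). A note on pseudolikelihood constructed from marginal densities. *Biometrika 91*, 729–737.

Cui, C. and G. Xu (2026a). Marginal maximum likelihood estimation and asymptotic theory for latent variable models in high dimensions. *arXiv:2609.16653*.

Cui, C. and G. Xu (2026b). Statistical analysis of block structured latent variable models. *arXiv:2608.10328*.

Ferguson, T. S. (1958). A method of generating best asymptotically normal estimates with application to the estimation of bacterial densities. *Annals of Mathematical Statistics 29*, 1046–1062.

Forero, C. G. and A. Maydeu-Olivares (2009). Estimation of IRT graded response models: Limited versus full information methods. *Psychological Methods 14*, 275–299.

Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica 50*, 1029–1054.

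Hille, E. (1940). Contributions to the theory of Hermitian series II. The representation problem. *Transactions of the American Mathematical Society 47*, 80–94.

Huang, Z. and D. Ferrari (2021). Fast construction of optimal composite likelihoods. *arXiv:2106.05219*.

Katsikatsou, M., I. Moustaki, F. Yang-Wallentin, and K. G. Jöreskog (2012). Pairwise likelihood estimation for factor analysis models with ordinal data. *Computational Statistics and Data Analysis 56*, 4243–4258.

Kunisky, D., A. S. Wein, and A. S. Bandeira (2019). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. *arXiv:1907.11636*.

Lindsay, B. G., G. Y. Yi, and J. Sun (2011). Issues and strategies in the selection of composite likelihoods. *Statistica Sinica 21*, 71–105.

Liu, C., D. B. Rubin, and Y. N. Wu (1998). Parameter expansion to accelerate EM: The PX-EM algorithm. *Biometrika 85*, 755–770.

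Maydeu-Olivares, A. and H. Joe (2005). Limited- and full-information estimation and goodness-of-fit testing in $2^n$ contingency tables: A unified framework. *Journal of the American Statistical Association 100*, 1009–1020.

Muthén, B. (1984). A general structural equation model with dichotomous, ordered categorical, and continuous latent variable indicators. *Psychometrika 49*, 115–132.

Papageorgiou, I. and I. Moustaki (2018). Sampling of pairs in pairwise likelihood estimation for latent variable models with categorical observed variables. *Statistics and Computing 29*, 351–365.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

## Appendix A Preliminary Results

Write $X_j=1\{Y_j=1\}$ and $\pi_{jy}(\xi)=P(Y_j=y\mid\xi)$. For $t=(d,a)$, put

$$
P_t(\xi)=\Phi(d-a^\top\xi),\qquad Q_t(\xi)=\phi(d-a^\top\xi).
$$

For a direction $v_j$, let $\bar v_j=(\alpha_j,\beta_j)$ be its components along $t_j$. Then

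$$
E(X_j\mid\xi)=P_{t_j},\qquad E(X_j\,v_j^\top s_j\mid\xi)=(\alpha_j-\beta_j^\top\xi)\,Q_{t_j}. \tag{7}
$$

For complex $z$, both $|\Phi(z)|$ and $|\phi(z)|$ are at most $\exp\{(\operatorname{Im}z)^2/2\}$. Let $\mathcal K_\rho$ be the set of complex vectors all of whose coordinates satisfy $|\operatorname{Re}|<K+\rho$ and $|\operatorname{Im}|<\rho$. For a small $\rho=\rho(K)$, the functions $P_t$ and $Q_t$, $t\in\mathcal K_\rho$, are dominated by one function of $\xi$ whose twelfth moment is at most $C$. This justifies the boundedness and holomorphy in $t$ of the expectations below, and their differentiation under the expectation sign.

### A.1 Reference Items and Analytic Continuation

**Lemma 1.** *Choose three pure reference items for each factor, and let $j$ be any item. Then $\Sigma$ and $t_j$ are functions of the probabilities $EX_l$ and $E(X_lX_{l'})$, where $l,l'$ range over $j$ and the reference items. Adding the univariate margin of $Y_j$ determines $\theta_j$. Within distance $c$ of the true probabilities, these functions have first and second derivatives bounded by $C$.*

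*Proof.* This is the usual three-indicator rule. The probabilities determine the thresholds and the tetrachoric correlations $\rho_{ll'}=\lambda_l^\top\Sigma\lambda_{l'}$. Let $k_1,k_2,k_3$ be the reference items of factor $k$, and let $\lambda_{(k)}$ be the loading of $k_1$, whose sign is fixed. For $k\ne k'$ and $j$ not among the items $k_1$,

$$
\lambda_{(k)}^2=\frac{\rho_{k_1k_2}\rho_{k_1k_3}}{\rho_{k_2k_3}},\qquad
\Sigma_{kk'}=\frac{\rho_{k_1k'_1}}{\lambda_{(k)}\lambda_{(k')}},\qquad
(\Sigma\lambda_j)_k=\frac{\rho_{jk_1}}{\lambda_{(k)}}.
$$

Solve for $\lambda_j$, retain its coordinates in $S_j$, and convert to slopes and intercepts. Under Assumption 1, the denominators, residual variances and normal densities involved are bounded away from zero. $\square$

**Lemma 2.** *Let $F$ be holomorphic on $\mathcal K_\rho$, with $|F|\le1$. Suppose that $|F|\le\varepsilon\le1$ on a real cube of side $b$ with coordinates in $[-K,K]$. Then $|F|\le\varepsilon^c$ on $\mathcal K_{\rho/2}$, where $c>0$ depends only on $K$, $\rho$, $b$ and the dimension.*

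*Proof.* In one variable, the two-constants theorem (Ransford, 1995, Section 4.3) gives $|F(z)|\le\varepsilon^{\omega(z)}$, where $\omega$ is the harmonic measure of the segment in the slit rectangle. This measure is bounded below on the smaller rectangle. The bound is uniform over segments, since each contains one of a fixed finite family of shorter segments. In several variables, apply this to one coordinate at a time. $\square$

### A.2 Polynomial Approximation of the Scores

**Lemma 3.** *For each item $i$ and category $y$, the function $s_i(y,\cdot)$ is holomorphic for $|\operatorname{Im}\xi|<1/K$, and is bounded there by $C(1+|\xi|)^2$. For every $M\ge1$, each of its components lies within $Ce^{-c\sqrt M}$ in $L^2$ of a polynomial of degree at most $M$ in $\xi_{S_i}$. The eigenvalues of $\mathcal I_i$ lie in $[c,C]$.*

*Proof.* Regard the category probability as a function $\pi(z)$ of $z=a_i^\top\xi$. For real $x$ and $\eta$,

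$$
\pi(x+\mathrm i\eta)=e^{\eta^2/2}\,\pi(x)\,E e^{\mathrm i\eta Z_x},
$$

where $Z_x$ is a standard normal variable conditioned to lie in an interval. Its variance is at most one (Brascamp and Lieb, 1976). Hence $|Ee^{\mathrm i\eta Z_x}|\ge1-\eta^2/2\ge1/2$ for $|\eta|\le1$. For a finite endpoint $d$ of the category, it follows that

$$
\frac{|\phi(d-x-\mathrm i\eta)|}{|\pi(x+\mathrm i\eta)|}\le\frac{2\phi(d-x)}{\pi(x)}\le C(1+|x|).
$$

The last step bounds $\pi(x)$ below by integrating over a subinterval of length $1/\{K(1+|x|)\}$ adjacent to $d$. The scores are sums of such ratios multiplied by $\pm1$ or $\pm\xi_k$, which proves the first claim.

The second claim is the classical decay of Hermite coefficients for functions analytic in a strip (Hille, 1940), and we include the argument. Transform $\xi_{S_i}$ linearly to a standard normal vector. Let $f$ be a component of the score, with Hermite components $f_0,f_1,\dots$. Cauchy's estimate gives $\|\partial^\kappa f\|\le C^{|\kappa|+1}|\kappa|!$ for every multi-index $\kappa$ of order $|\kappa|$. Therefore, for some $C_1\ge1$,

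$$
\sum_j j(j-1)\cdots(j-\nu+1)\|f_j\|^2=\sum_{|\kappa|=\nu}\frac{\nu!}{\kappa!}\|\partial^\kappa f\|^2\le C(C_1\nu)^{2\nu}.
$$

For $\nu\le M/2$ this gives $\sum_{j>M}\|f_j\|^2\le C(2C_1^2\nu^2/M)^\nu$. Take $\nu=\lfloor\sqrt M/(2C_1)\rfloor$.

Finally, a nonzero direction changes one of the curves (1) to first order, so $\mathcal I_i$ is positive definite. The uniform bounds follow by continuity and compactness. $\square$

## Appendix B Efficiency of Anchored Pairs

For each $S\in\mathcal S$, select one anchor from each subcube of $B_S$. This gives a set $A_S$ of $D_S=N^{1+|S|}\ge N^2$ items. Put $A_0=\bigcup_SA_S$, and let $\operatorname{rms}$ denote the root mean square over $j\in A_S$. We take $N$ sufficiently large throughout.

### B.1 Linear Proxies for Functions of the Factors

**Lemma 4.** *Let $g$ be a polynomial of degree at most $M$ in $\xi_S$, with $M\ge1$ and $\|g\|\le1$. For every $1\le W\le N$, there is a statistic $L=D_S^{-1}\sum_{j\in A_S}w_jX_j$, with $w_j=0$ for $j\in I$ and $\operatorname{rms}(w_j)\le W$, such that*

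$$
\|L-g\|_{L^6}\le C^MW^{-c}+CW/N.
$$

*Proof.* Let $f$ be a function of $\xi_S$ with $\|f\|_{L^{6/5}}\le1$. Put $F(t)=E(fP_t)$ and $\varepsilon=\operatorname{rms}F(t_j)\le1$. Since $F$ is Lipschitz on $B_S$, its $L^2(B_S)$ norm is at most $C(\varepsilon+1/N)$. For the same reason, its supremum on $B_S$ is at most $C(\varepsilon+1/N)^c$. By Lemma 2, a bound of this form, say $\varepsilon'$, holds on a fixed polydisc about the origin.

Let $|\kappa|=\nu$, and choose $l\in\{0,1\}$ so that $l+\nu=2h+1$ is odd. The Taylor coefficient of $d^la^\kappa$ in $F$ is

$$
(-1)^\nu\,\Phi^{(2h+1)}(0)\,E(f\xi^\kappa)/\kappa!.
$$

Since $|\Phi^{(2h+1)}(0)|=(2h-1)!!/\sqrt{2\pi}\ge C^{-\nu-1}\sqrt{\nu!}$, Cauchy's estimate gives $|E(f\xi^\kappa)|\le C^{\nu+1}\sqrt{\nu!}\,\varepsilon'$.

Write $g=\sum_\kappa g_\kappa\xi^\kappa$. The density of $\xi_S$ is at least $C^{-M}$ on $[-\sqrt M,\sqrt M]^{|S|}$. Hence $g(\sqrt M\,\cdot)$ has $L^2$ norm at most $C^M$ on $[-1,1]^{|S|}$. Expanding it in Legendre polynomials, whose coefficients grow at most exponentially in the degree, gives $\sum_\kappa|g_\kappa|M^{|\kappa|/2}\le C^M$. As $\nu!\le M^\nu$ for $\nu\le M$, we obtain

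$$
|E(fg)|\le C^M(\varepsilon^c+N^{-c}).
$$

By the Hahn–Banach theorem, the $L^6$ distance from $g$ to the convex set $\{D_S^{-1}\sum w_jP_{t_j}:\operatorname{rms}(w_j)\le W\}$ equals $\sup_f\{E(fg)-W\varepsilon\}$. The expression in braces can be positive only if $\varepsilon\le2C^M/W$. The distance is therefore at most $C^MW^{-c}$, after changing $C$.

The $X_j$ are bounded and conditionally independent. By Hoeffding's inequality, replacing $P_{t_j}$ by $X_j$ adds an $L^6$ error of at most $CW/\sqrt{D_S}\le CW/N$. Setting the at most $K$ weights with $j\in I$ to zero adds an error of the same order. $\square$

### B.2 Rigidity of the Anchors

Let $\Pi$ be the projection onto the span of $1$, $X_j$ and $X_jX_l$, for $j,l\in A_0$.

**Lemma 5.** *If $\|\Pi\dot\ell_v\|\le1$, then there are $\mu,\sigma\in\mathbb R^q$ such that, for every $S\in\mathcal S$,*

$$
\operatorname{rms}|\bar v_j-\bar b_j(\mu,\sigma)|\le CN^{-c}.
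$$

*Proof. Step 1: a basic inequality.* The derivatives of $EX_j$ and $E(X_jX_l)$ along $v$ are at most one in absolute value. By Lemma 1, $|v_\Sigma|\le C$ and $|\bar v_j|\le C$ for $j\in A_0$. Put

$$
g_j=\alpha_j-\beta_j^\top\xi,\qquad h=E(\Pi\dot\ell_v\mid\xi)-s_0(0,v_\Sigma),
$$

so that $\|h\|\le C$. For $T$ in the range of $\Pi$, we have $E(T\,\Pi\dot\ell_v)=E[T\{s_0(0,v_\Sigma)+\sum_jv_j^\top s_j\}]$. Splitting $T$ on the left into $E(T\mid\xi)$ and a remainder gives

$$
\Big|\sum_jE(Tv_j^\top s_j)-E(hT)\Big|\le\|T-E(T\mid\xi)\|.
$$

For weights $u$ on $A_0$, write $P[u]=\sum u_jP_{t_j}$, $\dot P[u]=\sum u_jg_jQ_{t_j}$ and $|u|_1=\sum|u_j|$. Take $T=\sum_{j\ne l}u_ju'_lX_jX_l$. Changing $X_j$ changes $T$ by at most $|u_j||u'|_1+|u'_j||u|_1$, so the Efron–Stein inequality bounds its conditional variance. Using (7), and restoring the diagonal terms at a cost of $C\sum|u_ju'_j|$, we find

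$$
\big|E\{\dot P[u]P[u']+P[u]\dot P[u']-hP[u]P[u']\}\big|\le C(|u|\,|u'|_1+|u|_1|u'|). \tag{8}
$$

*Step 2: the perturbation is nearly an analytic function of the item.* Fix $S$. Let $\chi$ be a smooth probability density supported inside $B_S$, with two derivatives bounded by $C$. Put $\bar Q=\int\chi(t)Q_t\,dt>0$ and $\xi_0=1$. Integration by parts gives

$$
\bar Q=-\int(\partial_d\chi)P_t\,dt,\qquad \xi_k\bar Q=\int(\partial_{a_k}\chi)P_t\,dt\quad(k\in S).
$$

Riemann sums yield weights $u^k$ on $A_S$, for $k\in\{0\}\cup S$, such that

$$
|u^k|_1\le C,\qquad |u^k|\le C/\sqrt{D_S},\qquad \|P[u^k]-\xi_k\bar Q\|\le C/N.
$$

Put $h_k=hP[u^k]-\dot P[u^k]$, so that $\|h_k\|\le C$. Define $f^S_t=\alpha(t)-\beta(t)^\top\xi_S$ by the linear equations

$$
E(f^S_tQ_t\,\xi_k\bar Q)=E(P_th_k),\qquad k\in\{0\}\cup S.
$$

Their matrix $\{E(Q_t\bar Q\xi_k\xi_{k'})\}$ is uniformly positive definite for real $t$ in a bounded set, and has bounded derivatives in $t$. Hence $\alpha$ and $\beta$ are holomorphic and bounded by $C$ on $\mathcal K_\rho$, for some $\rho=\rho(K)$. They are real for real $t$.

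Apply (8) with $u'=u^k$ and any $u$ supported on $A_S$. The right-hand side is at most $C|u|$. Therefore

$$
\sum_{j\in A_S}\big[E\{g_jQ_{t_j}P[u^k]\}-E(P_{t_j}h_k)\big]^2\le C.
$$

Replacing $P[u^k]$ by $\xi_k\bar Q$ and inverting the same matrix gives

$$
\operatorname{rms}|\bar v_j-(\alpha(t_j),\beta(t_j))|\le C/N. \tag{9}
$$

*Step 3: an approximate identity.* For $S,S'\in\mathcal S$, define

$$
\Psi(t,t')=E\{f^S_tQ_tP_{t'}+P_tf^{S'}_{t'}Q_{t'}-hP_tP_{t'}\}.
$$

Given $(t,t')\in B_S\times B_{S'}$, take subcubes of relative side $\eta=N^{-2/(q+3)}$ containing $t$ and $t'$. Let $u$ and $u'$ be the uniform probability weights on the anchors in these subcubes. Then $|u|\le C\eta^{-(q+1)/2}/\sqrt{D_S}$, and similarly for $u'$.

In (8), replace $g_j$ by $f^S_{t_j}$ using (9) and the Cauchy–Schwarz inequality, and then replace $t_j$ by $t$. Do the same for $S'$. This gives

$$
|\Psi(t,t')|\le C\{\eta+\eta^{-(q+1)/2}/N\}\le C\eta.
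$$

From now on, $F\approx0$ means that $|F|\le CN^{-c}$ on a complex polydisc of radius $c$ about the origin. For polynomials in $\xi$, it refers to their coefficients. The relation is preserved by differentiation, by Cauchy's estimate. Also, $a_kF\approx0$ implies $F\approx0$, by the maximum principle. The polydisc will be shrunk only a bounded number of times. Lemma 2 gives $\Psi\approx0$.

*Step 4: a linear identity.* Write $z=d-a^\top\xi$, and let $\mathcal D=\sum_ka_k\partial_{a_k}$. The operator $\mathcal L=\partial_d^2+d\,\partial_d+\mathcal D$ satisfies

$$
\mathcal LP_t=0,\qquad\mathcal LQ_t=-Q_t.
$$

Writing $f=f^S_t$, and using the subscript $d$ for derivatives, we have $\mathcal L(fQ_t)=r_tQ_t$ with

$$
r_t=f_{dd}+(2a^\top\xi-d)f_d+(\mathcal D-1)f.
$$

Apply $\mathcal L$ to $\Psi$ in the variable $t$, with $S'=S$. This eliminates the last two terms and leaves $E(r_tQ_tP_{t'})\approx0$. Taking Taylor coefficients in $t'$, as in Lemma 4, gives $E(r_tQ_t\xi^\kappa)\approx0$ for all monomials of degree at most two in $\xi_S$. Now $r_t$ is itself a polynomial of degree at most two in $\xi_S$, and the matrix $\{E(Q_t\xi^\kappa\xi^{\kappa'})\}$ has a bounded inverse near $t=0$. Hence $r_t\approx0$.

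The coefficient of $\xi_k^2$ in $r_t$ is $-2a_k\partial_d\beta_k$, so $\beta_d\approx0$. The linear and constant coefficients then give

$$
(\mathcal D-1)\beta\approx2\alpha_d\,a,\qquad \alpha_{dd}-d\,\alpha_d+(\mathcal D-1)\alpha\approx0.
$$

Differentiating the first relation in $d$ gives $\alpha_{dd}\approx0$. Thus $\alpha\approx\alpha^0(a)+d\,\alpha^1(a)$, and the second relation gives $(\mathcal D-1)\alpha^0\approx0$ and $(\mathcal D-2)\alpha^1\approx0$.

The operator $\mathcal D-\nu$ multiplies the homogeneous Taylor term of degree $j$ by $j-\nu$. By Cauchy's estimate, $(\mathcal D-\nu)F\approx0$ therefore implies that $F$ is $\approx$ its term of degree $\nu$. So $\alpha^0$ is $\approx$ a linear form, and $\alpha^1$ is $\approx$ a quadratic form $\gamma^S$. Since $(\mathcal D-1)(\gamma^Sa)=2\gamma^Sa$, the function $\beta-\gamma^Sa$ is $\approx$ a linear function of $a$. Altogether,

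$$
f^S_t\approx-a^\top(\mu^S+R^S\xi_S)+\gamma^S(a)\,z, \tag{10}
$$

where the vector $\mu^S$, the matrix $R^S$ and the coefficients of $\gamma^S$ are real and bounded by $C$.

*Step 5: a bilinear identity.* Write $t'=(d',a')$. For $k\in S\cap S'$, let

$$
\mathcal R_k=\partial_{a_k}\partial_{d'}-\partial_d\partial_{a'_k}.
$$

The operator $\partial_{a_k}+\xi_k\partial_d$ annihilates every function of $z$. It follows that $\mathcal R_k(P_tP_{t'})=0$, and that

$$
\mathcal R_k\Psi=E\big[Q_tQ_{t'}\{(\partial_{a_k}+\xi_k\partial_d)f^S_t-(\partial_{a'_k}+\xi_k\partial_{d'})f^{S'}_{t'}\}\big]\approx0.
$$

By (10),

$$
(\partial_{a_k}+\xi_k\partial_d)f^S_t\approx-(\mu^S+R^S\xi_S)_k+z\,\partial_k\gamma^S(a).
$$

First take $S'=S$ and $t'=0$. This gives $\partial_k\gamma^S(a)\,E(zQ_t)\approx0$. The coefficient of $d\,a_l$ in this expression is $\phi(0)\,\partial_l\partial_k\gamma^S$. Hence $\gamma^S\approx0$ for every $S$.

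Next take $S'=\{k\}$ and $t'=0$, and define $\mu_k=\mu^{\{k\}}$ and $\sigma_k=R^{\{k\}}$. The affine function

$$
e_k=(\mu^S+R^S\xi_S)_k-\mu_k-\sigma_k\xi_k
$$

then satisfies $E(e_kQ_t)\approx0$. The coefficients of $1$ and $d\,a_l$ give $Ee_k\approx0$ and $E(e_k\xi_l)\approx0$ for $l\in S$. Hence $e_k\approx0$, and (10) becomes

$$
f^S_t\approx-\sum_{k\in S}a_k(\mu_k+\sigma_k\xi_k).
$$

Lemma 2 transfers this bound from a neighbourhood of the origin to $B_S$, with a smaller exponent $c$. At $t=t_j$, the right-hand side is the affine function associated with $\bar b_j(\mu,\sigma)$. The result follows from (9). $\square$

### B.3 Proof of Theorem 1

Let $\mathcal E=\mathcal E(A,I)$, and let $v$ satisfy $\|\Pi_{\mathcal E}\dot\ell_v\|\le1$. Then $\|\Pi\dot\ell_v\|\le1$. Take $\mu$ and $\sigma$ from Lemma 5, and solve (3) for $w$. On each $A_S$ we then have $\operatorname{rms}|\bar u_j|\le CN^{-c_1}$, with $0<c_1\le1$. Put

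$$
U=s_0(\mu,\Gamma)+\sum_{i\in I}u_i^\top s_i,\qquad x=\|U\|.
$$

By orthogonality, $\nabla\psi^\top v=E(U^\psi U_w)=E(U^\psi U)$, so that $(\nabla\psi^\top v)^2\le x^2V_*(\psi)$. By (2), it suffices to bound $x$. By Lemma 3, the entries of $\mu$, $\Gamma$ and $(u_i)_{i\in I}$ are at most $Cx$ in absolute value.

Take $W=N^{c_1/4}$ and $M=\lfloor c_2\log N\rfloor$, with $c_2$ so small that the error in Lemma 4 is at most $CN^{-c}$. We construct $T\in\mathcal H_{\mathcal E}$ from $U$ by two substitutions.

- Write $u_i^\top s_i=\sum_y1\{Y_i=y\}\,u_i^\top s_i(y,\xi)$. Replace each $u_i^\top s_i(y,\xi)$ by a polynomial from Lemma 3, and then by a rescaled proxy from Lemma 4, for a pattern in $\mathcal S$ containing $S_i$.
- In the quadratic polynomial $s_0$, replace each $\xi_k$ and each $\xi_k^2$ by its own proxy based on $A_{\{k\}}$. If $L_k$ is the proxy for $\xi_k$, replace $\xi_k\xi_{k'}$ by $L_kL_{k'}$ for $k\ne k'$.

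The two lemmas and Hölder's inequality give $\|T-U\|\le\eta x$, with $\eta=Ce^{-c\sqrt{\log N}}$.

Since $T$ involves only the items in $A_0\cup I$,

$$
E(T\dot\ell_v)=E(TU_w)=E(TU)+\sum_{j\in A_0\setminus I}E(Tu_j^\top s_j).
$$

For $j\in A_0\setminus I$, the statistic $T$ depends on $Y_j$ only through $X_j$. By (7), the $j$th summand is therefore at most $C|\bar u_j|$ times the largest change in $T$ caused by changing $X_j$. There are at most $C$ proxies. Before rescaling, each is bounded by $W$ and has weights of root mean square at most $W$. By the Cauchy–Schwarz inequality, the sum is at most $CxW^2N^{-c_1}\le CxN^{-c_1/4}$ in absolute value. Consequently,

$$
(1-\eta)x^2-CxN^{-c_1/4}\le E(T\dot\ell_v)=E(T\,\Pi_{\mathcal E}\dot\ell_v)\le\|T\|\le(1+\eta)x. \tag{11}
$$

Thus $x\le1+Ce^{-c\sqrt{\log N}}$, which together with (4) proves (5).

For (6), suppose instead that $\|\dot\ell_v\|\le1$. Lemma 5 still applies, and $T$ may now be any function of $Y$. Obtain $T$ by substituting $L=(L_1,\dots,L_q)$ for $\xi$ in $U$. Lemma 3 and Cauchy's estimate give $|\nabla_\xi U|\le Cx(1+|\xi|)^2$ on $\mathbb R^q$. Hölder's inequality and the $L^6$ bound of Lemma 4 then give $\|T-U\|\le CxN^{-c}$. Since $|L_k|\le W$, the sum over the anchors is at most $CxW^3N^{-c_1}=CxN^{-c_1/4}$. Hence (11) holds with $\eta=CN^{-c}$. $\square$

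## Appendix C Lower Bounds

### C.1 An Obstruction from the Zeros of $\Phi$

Let $\psi=\lambda_{ik}$, and let $T$ be an influence function for $\psi$. For $y\ge2$, define the function of the other items

$$
\Delta_y=T|_{Y_i=1}-T|_{Y_i=y}.
$$

Its conditional mean given $\xi$ is a polynomial in the functions $\pi_{jy'}(\xi)$. It therefore extends to an entire function $\bar\Delta_y$ on $\mathbb C^q$.

**Lemma 6.** *Suppose that $|\bar\Delta_y(\xi)|\le R\exp(C_2|\operatorname{Im}\xi|^2)$ for all $y\ge2$ and $\xi\in\mathbb C^q$, where $R\ge2$. Then $\|T-U^\psi\|\ge\exp(-C\sqrt{\log R})$, where $C$ depends only on $K$ and $C_2$.*

*Proof.* We have $U^\psi=s_0+u^\top s_i$, with $u=\mathcal I_i^{-1}\nabla_{\theta_i}\psi$. Write $\bar u=(\alpha,\beta)$ and $g(\xi)=\alpha-\beta^\top\xi$. The map from free slopes to free loadings has an invertible Jacobian. Hence $\nabla_{\theta_i}\psi$, which is supported on the slopes, has norm in $[c,C]$. Since $u^\top\nabla_{\theta_i}\psi\ge c$, we obtain $|\beta|\ge c$. Also $|u|\le C$.

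Put $\varepsilon=\|T-U^\psi\|$ and

$$
F(\xi)=E\{(T-U^\psi)(X_i-P_{t_i})\mid\xi\}=P_{t_i}\sum_{y\ge2}\pi_{iy}\bar\Delta_y-gQ_{t_i}. \tag{12}
$$

This function is entire, and $\|F\|\le\varepsilon$.

The entire function $\Phi$ has a zero $z_0$, necessarily non-real. Otherwise, Hadamard's factorisation theorem would make it the exponential of a polynomial of degree at most two, contradicting its limits at $\pm\infty$. Put $\zeta_0=d_{i1}-z_0$ and $y_0=|\operatorname{Im}\zeta_0|>0$.

Decompose $\xi=\zeta b+\xi'$, where $\zeta=a_i^\top\xi$ and $b=\Sigma a_i/(a_i^\top\Sigma a_i)$. Then $\xi'$ is independent of $\zeta$, and $a_i^\top\xi'=0$. For complex $\zeta$, define

$$
F_1(\zeta)=e^{-C_3\zeta^2}\,E_{\xi'}\big\{F(\zeta b+\xi')\,\overline{g(\zeta_0b+\xi')}\big\}.
$$

Here $C_3$ is chosen so that, on the real line, $e^{-2C_3\zeta^2}$ is at most $C$ times the density of $a_i^\top\xi$. The bound on $\|F\|$ and the hypothesis of the lemma give, respectively,

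$$
\int|F_1(x)|^2dx\le C\varepsilon^2,\qquad\int|F_1(x+\mathrm i\eta)|^2dx\le CR^2e^{C\eta^2}\quad(\eta\in\mathbb R).
$$

At $\zeta=\zeta_0$, the first term of (12) vanishes. Therefore

$$
|F_1(\zeta_0)|\ge cE|g(\zeta_0b+\xi')|^2\ge c\{y_0^2(\beta^\top b)^2+\operatorname{Var}(\beta^\top\xi')\}\ge c\operatorname{Var}(\beta^\top\xi)\ge c.
$$

Let $\hat F_1$ be the Fourier transform of $F_1$ on the real line, and put $L=2y_0+1+\sqrt{\log R}$. Shifting the contour to $\operatorname{Im}\zeta=\pm L$ and using Plancherel's theorem gives

$$
\int|\hat F_1(\omega)|^2e^{2L|\omega|}d\omega\le CR^2e^{CL^2}\le e^{CL^2}.
$$

Split the inversion integral at $|\omega|=\omega_0$, and apply the Cauchy–Schwarz inequality to each part. This yields

$$
c\le|F_1(\zeta_0)|\le\int|\hat F_1(\omega)|e^{y_0|\omega|}d\omega\le C\varepsilon e^{y_0\omega_0}+e^{CL^2-L\omega_0/2}.
$$

Taking $\omega_0$ to be a sufficiently large multiple of $L$ makes the last term less than $c/2$. Hence $\varepsilon\ge e^{-CL}$, and $L\le C\sqrt{\log R}$. $\square$

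### C.2 Proof of Theorem 3

Let $T\in\mathcal H_{\mathcal E}$ be an influence function. Since $V_*(\psi)\le C$, by (4) it suffices to bound $\|T-U^\psi\|$ from below. We may assume that this norm is at most one, so that $\|T\|\le C$.

There is then a real $\xi^\circ$ with $|\xi^\circ|\le1$ and $E(T^2\mid\xi^\circ)\le C$. Write $E^\circ$ for expectation given $\xi^\circ$. Every category has conditional probability at least $c$, so $E^\circ\Delta_y^2\le C$.

We use the low-degree projection of a likelihood ratio (see Kunisky, Wein, and Bandeira, 2019), evaluated at a complex argument. For $\xi\in\mathbb C^q$ and each partner $j$ of item $i$, put

$$
e_j=\pi_{jY_j}(\xi)/\pi_{jY_j}(\xi^\circ)-1.
$$

Under $E^\circ$, these variables are independent and centred, and $|e_j|\le C\exp(C|\operatorname{Im}\xi|^2)$. Moreover,

$$
\bar\Delta_y(\xi)=E^\circ\Big\{\Delta_y\prod_j(1+e_j)\Big\}.
$$

The function $\Delta_y$ is a sum of functions of at most $r-1$ partners. When the product is expanded, the terms with $r$ or more factors therefore contribute nothing. The remaining terms are mutually orthogonal, so

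$$
|\bar\Delta_y(\xi)|\le C\Big(1+\sum_jE^\circ|e_j|^2\Big)^{(r-1)/2}\le C(D+2)^{r/2}\exp(C|\operatorname{Im}\xi|^2).
$$

Lemma 6 completes the proof. $\square$

To verify the last statement of Section 4.1, fix $\theta_i$, $\Sigma$ and a finite set of possible partner parameters. For a pairwise design, the first term on the right of (12) lies in a fixed finite-dimensional space of entire functions that vanish wherever $P_{t_i}$ does. The proof of Lemma 6 shows that $gQ_{t_i}$ is not in this space. Its $L^2$ distance from the space is thus a positive lower bound for $\|T-U^\psi\|$.

### C.3 Proof of Theorem 4

Let $s_{jl}$ be the score of the table of $(Y_j,Y_l)$. Then $|s_{jl}|\le C$ and $H=\sum_{j<l}E(s_{jl}s_{jl}^\top)$.

Fix $v$, and put $x_{jl}=\|v^\top s_{jl}\|^2$. This bounds the squared derivative along $v$ of every probability determined by that table. For any choice of reference items, Lemma 1 gives $|v_j|^2+|v_\Sigma|^2\le C\sum x_{ll'}$, where the sum is over the pairs formed from $j$ and the reference items. Averaging over uniformly chosen triples of pure items for each factor gives

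$$
|v_j|^2+|v_\Sigma|^2\le C\Big(p^{-2}\,v^\top Hv+p^{-1}\sum_{l\ne j}x_{jl}\Big).
$$

Summing over $j$ shows that $v^\top Hv\ge cp|v|^2$.

The influence function of PML is $T=\sum_{j<l}u^\top s_{jl}$, where $u=H^{-1}\nabla\psi$ satisfies $|u|\le C/p$. Thus $\Delta_y$ is a sum of $p-1$ functions of one item each, all bounded by $C/p$. It follows that $|\bar\Delta_y(\xi)|\le C\exp(C|\operatorname{Im}\xi|^2)$. Lemma 6 gives $\|T-U^\psi\|\ge c$, and (4) proves the theorem. $\square$

## Appendix D Asymptotic Normality of the One-Step Estimator

We prove Theorem 2 by showing that all the constants in the usual one-step expansion are polynomial in $D$.

The vector $Z$ has at most $CD^2$ entries. Each entry of $\pi$ or $\Omega$ depends on a bounded number of parameters, and has bounded first and second derivatives near $\vartheta$. Lemma 1 gives $|v|\le C\sqrt D\,|\dot\pi v|$ for every direction $v$ of $\vartheta$.

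Next, consider $b^\top Z$ conditionally on a value of $\xi$ with $|\xi|\le1$. The coefficient of each bivariate indicator is a double difference of $b^\top Z$ in two items. As all categories have conditional probability at least $c$, this coefficient is at most $C\operatorname{Var}(b^\top Z\mid\xi)^{1/2}$ in absolute value. Single differences then bound the coefficient of each univariate indicator by $CD\operatorname{Var}(b^\top Z\mid\xi)^{1/2}$. Integrating over $|\xi|\le1$ gives $b^\top\Omega b\ge cD^{-3}|b|^2$.

It follows that $G$ and $(\dot\pi^\top\Omega^{-1}\dot\pi)^{-1}$, as functions of $(\dot\pi,\Omega)$, have norms and Lipschitz constants at most $D^C$ within distance $D^{-C}$ of the true values.

By Chebyshev's inequality, $\bar Z-\pi(\vartheta)$ and the error of the sample covariance matrix are $O_P(D^C/\sqrt n)$. By Lemma 1, so is $\tilde\vartheta-\vartheta$. Choose $c_0$ so small that all of the finitely many terms $D^C/\sqrt n$ in this proof tend to zero. With either choice of covariance estimate, the matrix $\tilde G$ used in the update satisfies $\tilde G-G(\vartheta)=O_P(D^C/\sqrt n)$ and $\tilde G\dot\pi(\tilde\vartheta)=\mathrm{Id}$. Therefore

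$$
\begin{aligned}
\hat\vartheta-\vartheta&=\tilde G\{\bar Z-\pi(\vartheta)\}+\tilde G\{\pi(\vartheta)-\pi(\tilde\vartheta)-\dot\pi(\tilde\vartheta)(\vartheta-\tilde\vartheta)\}\\
&=G(\vartheta)\{\bar Z-\pi(\vartheta)\}+O_P(D^C/n).
\end{aligned}
$$

The parameters $\psi$ in the theorem have bounded second derivatives. Hence $\psi(\hat\vartheta)$ is asymptotically linear, with influence function $T=\nabla\psi^\top G(\vartheta)\{Z-\pi(\vartheta)\}$. The constants and the entries of $Z$ span $\mathcal H_{\mathcal E(A,I)}$, so the Gauss–Markov theorem gives

$$
\|T\|^2=\nabla\psi^\top(\dot\pi^\top\Omega^{-1}\dot\pi)^{-1}\nabla\psi=V_{\mathcal E(A,I)}(\psi).
$$

For these parameters $V_*(\psi)\in[c,C]$, so Theorem 1 gives $\|T\|^2\in[c,C]$. Since $|T|\le D^C$, the Berry–Esseen theorem gives the normal limit. The Lipschitz bound gives the consistency of the variance estimator. Finally, if $N\to\infty$, then $V_{\mathcal E(A,I)}(\psi)/V_F(\psi)\to1$ by (5). $\square$
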